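# When finite integration time favors subcritical networks, and by how much

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks near a critical point respond strongly to weak stimuli, but they also fluctuate slowly. Recent simulations indicate that a readout with finite integration time $T$ therefore favors a subcritical state. We prove two results on this trade-off for excitatory networks of stochastic binary neurons without refractoriness. First, the subcritical optimum is absent if recurrent input alone cannot saturate a neuron. Suppose that all neurons are stimulated, their total outgoing weights are bounded, and a sufficiently precise readout samples only part of each neuron's presynaptic population. Then the dynamic range grows strictly with the coupling, up to and through criticality, for every $T$ and every such wiring. Second, for the rectified-linear neurons used in the simulations, which saturate exactly at criticality, we derive the leading-order trade-off under homogeneous input. It depends on the wiring only through the meeting time of two random walks. In random networks of $N$ neurons with degree much larger than $\ln N$, the optimal distance to criticality is asymptotic to explicit multiples of $N^{-1/2}$, $(NT)^{-1/3}$ and $T^{-1/2}$ for short, intermediate and long integration. On a ring, the intermediate exponent becomes $2/5$.

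---

Sensory systems register intensities that span many orders of magnitude, far more than a single neuron can encode. One influential proposal is that recurrent networks close this gap by operating at a critical point [1]. Kinouchi and Copelli showed that the dynamic range of an excitable network peaks at the onset of self-sustained activity [2]. The peak was later observed in cortical cultures [3] and tied to the largest eigenvalue of the connectivity [4]. The underlying calculations use the mean response, which an observer obtains only after unlimited time.

With limited time, slow fluctuations compete with the large response. This competition removes the benefit of cooperativity among equilibrium receptors [5], displaces the optimum of information flow in Ising systems [6], and lowers the specificity of excitable networks [7]. In some feedback networks, a critical advantage survives it [8]. The closest rigorous result we know concerns the one-dimensional contact process, whose sensitivity to its initial state keeps growing past the critical point [9].

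Azizpour, Priesemann, Zierenberg and Levina posed the question for the dynamic range itself [10]. They read out a random network with a noisy leaky integrator of timescale $T$, treated the limits $T\to0$ and $T\to\infty$ in mean-field theory, and simulated the range in between. The optimum was subcritical and approached criticality as $T$ grew. They expected similar displacements in other stochastic systems, on a side that depends on the task and the kind of transition. This leaves two questions: which networks need a subcritical safety margin, and how large must it be?

In this work, we answer the first question negatively for a large class of networks, and we answer the second for the neuron model of Ref. [10]. Neither answer uses a mean-field approximation. The first rests on a comparison of partial derivatives, in the spirit of percolation theory [11,12]. The second rests on the observation that the model is a noisy voter model, and hence dual to coalescing random walks [13,14].

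We consider $N$ neurons with states $s_i(t)\in\{0,1\}$ in discrete time. The connectivity is $W=\lambda P$, where $P$ is nonnegative and its rows sum to one. Neurons in a set $I$ receive Poisson input of rate $h$. Given the previous state, neurons update independently with

$$
\Pr[s_i(t)=0\mid s(t-1)]=e^{-h\mathbf 1[i\in I]}\big[1-f(\lambda\rho_i(t))\big],\qquad \rho_i(t)=\sum_jP_{ij}s_j(t-1).\tag{1}
$$

The transfer function $f$ is nondecreasing with $f(0)=0$. For $f'(0)=1$, the silent state becomes linearly unstable at $\lambda=1$. In the stationary state, a set $O$ of $N^{\rm out}$ neurons produces the output

$$
o^T=a^T+\eta,\qquad a^T=\frac{1-e^{-1/T}}{N^{\rm out}}\sum_{k\ge0}\sum_{i\in O}e^{-k/T}s_i(-k),\qquad \eta\sim\mathcal N(0,\sigma^2).\tag{2}
$$

Following Ref. [10], let $\mathcal E(h,h')$ be half the overlap of the two output densities. Two inputs are *discriminable* if $\mathcal E\le\varepsilon$, where $0<\varepsilon<1/2$. Let $h^{\rm left}$ be the smallest input discriminable from $0$, and $h^{\rm right}$ the largest input discriminable from $\infty$. The dynamic range is

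$$
\Delta=10\log_{10}(h^{\rm right}/h^{\rm left}),
$$

with $\Delta=-\infty$ if either input does not exist. The number $n_d$ is the largest number of inputs that, together with $0$ and $\infty$, are pairwise discriminable.

As a first step, we note that critical fluctuations never raise the detection threshold. Whenever $f(\lambda)<1$, the threshold $h^{\rm left}$ is nonincreasing in $\lambda$, for every wiring and every $T$ (see Methods). A subcritical optimum of $\Delta$ therefore requires the *upper* end of the range to recede faster than the lower end advances. Our first theorem gives conditions under which this cannot happen.

For $I$ equal to the whole network, we measure the precision of the readout by $q=1-e^{-h^{\rm left}}$ at $\lambda=0$. This is the smallest firing probability that the readout detects in uncoupled neurons. For every $T$,

$$
q\le\max\{\sigma\sqrt{8/\varepsilon},\ 4/(\varepsilon N^{\rm out})\},\tag{3}
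$$

provided the right side is below one.

**Theorem 1 (no safety margin without saturation).** *Let all neurons receive input. Let $f$ be continuously differentiable on $[0,\Lambda]$, with $f'>0$ and $f(\Lambda)<1$. Suppose that*

$$
\sum_iP_{ij}\le\kappa\ \text{ for all } j,\qquad \sum_{j\in O}P_{ij}\le\nu<1\ \text{ for all } i .
$$

*There is a $q_0>0$, depending only on $f,\Lambda,\kappa,\nu$, such that $\Delta$ is strictly increasing in $\lambda\in[0,\Lambda]$ whenever $q<q_0$. For $f(x)=1-e^{-x}$ and $\kappa=\Lambda=1$, one can take $q_0=\exp[-e/(1-\nu)]$.*

The theorem involves no limit in $N$ or $T$, and it needs no knowledge of the critical point. It applies to lattices and modular networks as well as to random ones. If $[0,\Lambda]$ contains the critical coupling $\lambda_c$, then the best coupling in $[0,\lambda_c]$ is exactly $\lambda_c$, however short the integration time. The growth continues beyond $\lambda_c$ because the reference state of a finite network at $h=0$ is silence. Ref. [2] instead measures supercritical networks against their self-sustained activity.

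The choice $f(x)=1-e^{-x}$ describes synapses that transmit independently. For the values $\sigma=0.01$, $\varepsilon=0.1$ and $N^{\rm out}=2000$ of Ref. [10], we have $q\le0.027$ at all $T$ (see Supplementary Information). The explicit bound then covers every wiring with unit column sums and $\nu\le0.24$.

Let us now turn to the rectified-linear function $f(x)=\min(x,1)$ of Ref. [10], and write $\delta=1-\lambda\in(0,1]$. A neuron whose inputs are all active now stays silent with probability at most $\delta$, so saturation and criticality coincide. Both ends of the range shrink in proportion to $\delta$, as is known for the mean response [15]. Their ratio levels off, and fluctuations decide the optimum.

We call the input *homogeneous* if, for some $\mu\in(0,1]$,

$$
\sum_{j\in I}P_{ij}=\mu\ \text{ for all } i,\qquad |O\cap I|=\mu N^{\rm out}.
$$

This holds with $\mu=1$, for any wiring, when all neurons are stimulated.

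A *readout walk* starts at a site $(i,-k)$ drawn with the weights in Eq. (2) and moves backward in time with transition matrix $P$. Take two independent readout walks. Let $\ell$ be the total number of steps they make before first occupying the same neuron at the same time, with $\ell=\infty$ if they never do. We define

$$
\chi(r)=\mathbb E\,e^{-r\ell},\qquad r>0 .
$$

Let $\Phi$ be the standard normal distribution function, and put $\Phi(-z)=\varepsilon$ and $b=2z\sigma$. Thus $b$ is the smallest difference in mean output that the readout noise allows one to resolve. Since $n_d$ is an integer, we study it through the confidence with which $m$ inputs can be told apart: $\Phi(-z_m)$ denotes the infimum of the error levels at which $n_d\ge m$.

**Theorem 2 (the trade-off for any wiring).** *Let $f(x)=\min(x,1)$ and let the input be homogeneous.*

*(a) For $b<1/2$, define*

$$
D=2\ln\frac{1-b}{b}-\ln\frac{h^{\rm right}}{h^{\rm left}},\qquad
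L=A\delta+\frac z{2\sigma}\Big[\chi\Big(\frac\delta{1-b}\Big)+\chi\Big(\frac\delta b\Big)\Big],\qquad A=\frac{1+2b-4\mu b}{2\mu b(1-b)} .
$$

*There are constants $C,L_0>0$, depending only on $\sigma,\varepsilon,\mu$, such that*

$$
|D-L|\le CL^{5/4}\ \text{ if }L\le L_0,\qquad D\ge1/C\ \text{ if }L>L_0.\tag{4}
$$

*(b) For $\mu<1$ and $m\ge1$, put $a_k=k/(m+1)$. Then Eq. (4) also holds, with constants depending only on $\sigma,m,\mu$, for*

$$
D_m=1-2\sigma(m+1)z_m,\qquad
L_m=\frac{1-\mu}{\mu}\,\delta+\frac1{2\sigma^2(m+1)}\sum_{k=1}^ma_k(1-a_k)\,\chi\Big(\frac\delta{1-a_k}\Big).
$$

The quantities $D$ and $D_m$ measure the shortfall from the best possible performance. In each loss, the term linear in $\delta$ is the price of being subcritical, and the terms in $\chi$ are the price of fluctuations. The wiring, the network size and the integration time enter only through $\chi$.

To locate the optimum, we evaluate $\chi$ for several architectures. We call a sequence of networks *well mixed* if $N\to\infty$, $N^{\rm out}/N$ stays bounded below, and $\|P-U\|\to0$ in operator norm, where $U_{ij}=1/N$. Random networks with degree $K\gg\ln N$ are of this kind (see Supplementary Information). By a *lattice* we mean a $d$-dimensional cubic torus with self-weight $1/2$, equal nearest-neighbor weights, and all neurons read out.

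**Theorem 3 (optimal distance to criticality).** *In the setting of Theorem 2, fix $\sigma,\varepsilon,\mu,m$. Let $\delta^\ast$ be any maximizer of $\Delta$, and $\delta_m^\ast$ any maximizer of $z_m$. In each regime of Table I,*

$$
\frac{\delta^\ast}{u}\to\left[\frac{\beta z\,\big((1-b)^\beta+b^\beta\big)}{2\sigma A}\right]^{\frac1{1+\beta}},\qquad
\frac{\delta_m^\ast}{u}\to\left[\frac{\beta\mu\sum_ka_k(1-a_k)^{1+\beta}}{2\sigma^2(m+1)(1-\mu)}\right]^{\frac1{1+\beta}}.\tag{5}
$$

*Moreover, for every wiring with unit column sums and every $T$, both optima are at most $C(N^{\rm out}T)^{-1/3}$, with $C$ depending only on the fixed parameters.*

| Network | Regime | $\beta$ | Scale $u$ |
|---|---|---|---|
| Any fixed irreducible, aperiodic $P$ | $T\to\infty$ | $1$ | $T^{-1/2}$ |
| Well mixed | $T\ll N^{1/2}$ | $1$ | $(2N)^{-1/2}$ |
| Well mixed | $N^{1/2}\ll T\ll N^2$ | $2$ | $(2NT)^{-1/3}$ |
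| Well mixed | $T\gg N^2$ | $1$ | $T^{-1/2}$ |
| Lattice, $d=1$ | $Nu,\,Tu\to\infty$ | $3/2$ | $c_1(NT)^{-2/5}$ |
| Lattice, $d=2$ | $Nu,\,Tu\to\infty$ | $2$ | $c_2\,[NT\ln(NT)]^{-1/3}$ |
| Lattice, $d\ge3$ | $Nu,\,Tu\to\infty$ | $2$ | $c_d(NT)^{-1/3}$ |

TABLE I. **Scaling of the optimal distance to criticality.** The constants $c_d>0$ depend only on $d$.

Theorem 3 shows that the optimal intrinsic timescale $1/\delta^\ast$ does not track the integration time. In a fixed network it eventually grows as $\sqrt T$, with a prefactor independent of size and wiring. In the intermediate regime, random networks need the largest margin, up to a constant, among all wirings with unit column sums. The dependence on dimension has the same origin as the occupation-time fluctuations of the voter model [16].

Equation (5) also explains why Ref. [10] found different optima for its two measures. With its parameters ($\mu=0.2$, $\sigma=0.01$, $\varepsilon=0.1$) and $m=38$, the intermediate regime gives

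$$
\delta^\ast\approx0.84\,(NT)^{-1/3},\qquad \delta^\ast_m\approx4.0\,(NT)^{-1/3}.
$$

Extrapolated to $N=10^4$ and $T=100$, these correspond to timescales of about 120 and 25 steps, comparable to the reported 10 to 100.

Our results have limits. Theorem 1 concerns only $\Delta$ and requires all neurons to be stimulated. Theorems 2 and 3 are sharp only as the loss tends to zero at fixed readout noise. They also require exact homogeneity. The random graph of Ref. [10] satisfies this for $\mu=1$; for $\mu<1$, we cover the variant in which each neuron has exactly $\mu K$ of its $K$ presynaptic neurons in $I$. Inhibition and refractoriness destroy the monotonicity that our proofs use.

To summarize, critical fluctuations alone do not force a network to keep a safety margin. Under the conditions of Theorem 1, stronger coupling always widens the dynamic range. When neurons instead saturate at the transition, as rectified-linear neurons do, a margin appears. Its size is set by how soon the causal histories of two recorded spikes merge.

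## Methods

*Monotone readouts:* Write $\mathrm{TV}=1-2\mathcal E$ for the total variation distance. Using one uniform variable per update in Eq. (1) couples all networks so that the activity increases with $h$, with $\lambda$, and with the initial state.

If $f(\lambda)<1$, the stationary state at $h=0$ is silent and the output is $\mathcal N(0,\sigma^2)$. The likelihood ratio of input $h$ against input $0$ is $\mathbb E\exp\{[o\,a^T-(a^T)^2/2]/\sigma^2\}$. It increases with the observed value $o$, because $a^T\ge0$. Optimal tests are therefore thresholds. With $F_w=\Phi((a^T-w)/\sigma)$,

$$
\mathrm{TV}(0,h)=\sup_w\big[\mathbb EF_w-\Phi(-w/\sigma)\big].\tag{6}
$$

Each $F_w$ increases with the output spikes, so $h^{\rm left}$ is nonincreasing in $\lambda$. If all neurons receive input, then $a^T=1$ at $h=\infty$, and the same argument gives

$$
\mathrm{TV}(h,\infty)=\sup_w\big[\Phi((1-w)/\sigma)-\mathbb EF_w\big].\tag{7}
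$$

At $\lambda=0$ the spikes are independent. Exchanging spikes and silences then shows that $h^{\rm right}=\ln(1/q)$.

For Eq. (3), let uncoupled neurons fire with probability $p$, so that $\operatorname{Var}a^T\le p/N^{\rm out}$. By Chebyshev's inequality, the threshold $p/2$ has error at most $4\sigma^2/p^2+2/(pN^{\rm out})$. This is at most $\varepsilon$ when $p$ equals the right side of Eq. (3).

*Proof of Theorem 1:* Put $g=-\ln(1-f)$, so that $0<g_-\le g'\le g_+<\infty$ on $[0,\Lambda]$. Given the previous state, the site $x=(i,t)$ is silent with probability $e^{-H_x}$, where $H_x=h+g(\lambda\rho_x)$.

Let $F$ be an increasing function of finitely many output spikes at times $t\le0$. Let $\mathcal G_t$ be generated by the full state $s(t)$ and by the output spikes before $t$. By the Markov property, the expectation of $F$ given the history up to $t$ is a $\mathcal G_t$-measurable function. Let $J_x$ be the change in this function when $s_x$ is switched from $0$ to $1$. Monotonicity gives $J_x\ge0$.

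For $h>0$ all transition probabilities are positive. We may therefore differentiate the stationary expectation one update at a time, with geometrically convergent sums:

$$
\partial_h\mathbb EF=\sum_x\mathbb E\big[(1-s_x)J_x\big],\qquad
\partial_\lambda\mathbb EF=\sum_x\mathbb E\big[(1-s_x)J_x\,g'(\lambda\rho_x)\rho_x\big].\tag{8}
$$

Since $\rho_x\le1$, we obtain

$$
\partial_\lambda\mathbb EF\le g_+\,\partial_h\mathbb EF.\tag{9}
$$

For a bound in the other direction, take a site $y=(j,t')$ with $j\notin O$ and $t'<t$. Condition on all other sites up to time $t$, and switch $s_y$ from $0$ to $1$. This changes the likelihood in three ways:

- The factor of $y$ itself is multiplied by $e^{H_y}-1$.
- The factor of an active successor does not decrease.
- The factor of a silent successor $(i,t'+1)$ is multiplied by at least $e^{-g_+\lambda P_{ij}}$.

The conditional odds of $s_y=1$ are thus at least

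$$
(e^{H_y}-1)\,e^{-g_+\kappa\Lambda}.\tag{10}
$$

The conditioning contains $\mathcal G_t$, and $e^{H_y}-1\ge h$. Hence $\mathbb E[s_y\mid\mathcal G_t]\ge h/(h+e^{g_+\kappa\Lambda})$. Such sites carry at least a fraction $1-\nu$ of the weight in $\rho_x$, and $(1-s_x)J_x$ is $\mathcal G_t$-measurable. For $h\le h_0:=-\ln(1-q)$, Eq. (8) now yields

$$
\partial_\lambda\mathbb EF\ge\alpha\,h\,\partial_h\mathbb EF,\qquad \alpha=\frac{(1-\nu)g_-}{h_0+e^{g_+\kappa\Lambda}}.\tag{11}
$$

By Eq. (11), $\mathbb EF$ does not decrease along the curves $d\ln h/d\lambda=-\alpha$ in the region $h\le h_0$. By Eq. (9), it does not increase along the lines $dh/d\lambda=-g_+$. Both statements extend to $F_w$ by truncating the sum in Eq. (2).

We know that $h^{\rm left}(\lambda)\le h_0$ for all $\lambda$. For $\lambda<\lambda'$, Eqs. (6) and (7) therefore give

$$
h^{\rm left}(\lambda')\le e^{-\alpha(\lambda'-\lambda)}h^{\rm left}(\lambda),\qquad
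h^{\rm right}(\lambda')\ge h^{\rm right}(\lambda)-g_+(\lambda'-\lambda),
$$

as long as the last expression is positive. In particular, $h^{\rm right}(\lambda)\ge\ln(1/q)-g_+\lambda$. It follows that

$$
\frac{\ln10}{10}\big[\Delta(\lambda')-\Delta(\lambda)\big]\ge\int_\lambda^{\lambda'}\Big[\alpha-\frac{g_+}{\ln(1/q)-g_+\xi}\Big]d\xi.\tag{12}
$$

As $q\to0$, the rate $\alpha$ tends to a positive constant and the second term vanishes uniformly. This proves the general claim.

Now let $g(x)=x$, $\kappa=\Lambda=1$ and $q<\exp[-e/(1-\nu)]$. For $h\le h_0<0.07$ we have $H_y\le1.3$. On $[0,1.3]$,

$$
(e^H-1)(e-H)-eH\ \ge\ H^2\Big[\frac e2-1+\Big(\frac e6-\frac12\Big)H-\frac{H^2}6\Big]\ \ge\ 0 .
$$

By Eq. (10), the conditional probability of $s_y=1$ is then at least $H_y/e$.

Let $\underline s$ be the infimum, over all $y$ as above, of the essential infimum of $\mathbb E[s_y\mid\mathcal G_t]$. Since $H_y=h+\lambda\rho_y$, we get $e\,\underline s\ge h+\lambda(1-\nu)\underline s$. Thus Eq. (11) holds with

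$$
\alpha(\lambda)=\frac1{e/(1-\nu)-\lambda}.
$$

With this rate, the integrand in Eq. (12) is positive because $\ln(1/q)>e/(1-\nu)$. ∎

*Lineages and mean response:* From here on, $f(x)=\min(x,1)$, the input is homogeneous, and $p=1-e^{-h}$. We assign roles to the sites $(i,t)$ independently. If $i\in I$, the site is an active source with probability $p$. A site that is not an active source is a silent source with probability $\delta$. Otherwise it copies the state of $(j,t-1)$, where $j$ is chosen with probability $P_{ij}$.

This reproduces Eq. (1), because $f(\lambda\rho)=\lambda\rho$. Following the copies backward from a site $y$ gives its *lineage*. The lineage ends at a source, whose state is $s_y$.

By homogeneity, the neurons visited by a readout walk lie in $I$ independently with probability $\mu$. The mean output $a=\mathbb Ea^T$ therefore satisfies $a=\mu p+(1-\mu p)\lambda a$. The mean $a_y$ of any single site is either $\lambda a$ or $p+(1-p)\lambda a$. The mean-field response of Ref. [10] is thus exact, and inverting it gives

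$$
h=\ln\Big(1+\frac{\delta}{\delta+\lambda\mu}\,\frac a{a_\infty-a}\Big),\qquad a_\infty=\frac\mu{\delta+\lambda\mu}=1-\frac{1-\mu}\mu\delta+O(\delta^2).\tag{13}
$$

*Fluctuations of the output:* Let $v=\operatorname{Var}a^T$ and $M=\mathbb E|a^T-a|^3$. Let $\gamma_1,\gamma_2,\dots$ be lineages started from the readout weights, each generated with its own independent randomness. Let $\chi_h$ be the probability that $\gamma_1$ and $\gamma_2$ share a site.

**Lemma 1.** *If $\delta$ is small and $a$ lies in a fixed compact subset of $(0,1)$, then uniformly in $P$, $O$ and $T$,*

$$
v=a(1-a)\chi_h\,[1+O(\delta)],\qquad M=O(\chi_h^{5/4}),\qquad
\chi_h=\chi\Big(\frac\delta{1-a}\Big)[1+O(\delta^{1/3})]+O(\delta^2).
$$

*At input $\infty$, both moments are $O(\delta\chi_h)$. Moreover, $\sqrt{\chi(r)}$ is Lipschitz in $\ln r$, with an absolute constant.*

*Proof.* The true lineages can be built from independent ones: each follows its own path until it hits a lineage of lower index, and then follows that lineage. If two lineages first meet at $y$, they both end at active sources with probability $a_y$, instead of $a_y^2$ for independent continuations. Hence

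$$
\operatorname{Cov}(s_x,s_{x'})=\sum_y\Pr[\text{the lineages of }x,x'\text{ first meet at }y]\;a_y(1-a_y).\tag{14}
$$

Equation (13) gives $p=O(\delta)$, so $a_y=a+O(\delta)$. This proves the formula for $v$. At input $\infty$ we have $1-a_y=O(\delta)$, and lineages are shorter than at input $h$. There, $M\le v=O(\delta\chi_h)$.

Let $\chi^\ast$ be the supremum over $y$ of the probability that an independent lineage from $y$ meets $\gamma_1$. By Eq. (14) and the Cauchy–Schwarz inequality,

$$
\chi^\ast\le C\sup_y\operatorname{Cov}(s_y,a^T)\le C\sqrt{\chi_h}.
$$

Suppose that both $\gamma_2$ and $\gamma_3$ meet $\gamma_1$. Stopping $\gamma_1$ at the earlier meeting and using the Markov property bounds the probability of this event by $2\chi_h\chi^\ast$. Two disjoint pairs both meet with probability $\chi_h^2$. Consequently, at least two of the six pairs among $\gamma_1,\dots,\gamma_4$ meet with probability $O(\chi_h^{3/2})$.

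Let $Z=\prod_{j=1}^4(s_{x_j}-a_{x_j})$, where $x_j$ is the starting site of $\gamma_j$. Then $\mathbb EZ=\mathbb E(a^T-a)^4$. Let $Z^0$ be the same product with no coalescence, and $Z^{ij}$ the product when only the pair $i,j$ may coalesce. These have mean zero, since each contains an independent centered factor. Unless at least two pairs meet,

$$
Z=Z^0+\sum_{i<j}(Z^{ij}-Z^0).
$$

All terms are bounded, so $\mathbb EZ=O(\chi_h^{3/2})$. Therefore $M\le\sqrt{v\,\mathbb EZ}=O(\chi_h^{5/4})$.

Next, $\chi_h=\mathbb E[\lambda^\ell e^{-hV};\,\ell<\infty]$, where $V$ counts the input sites that the two readout walks leave before they meet. Put $k_0=(2/\delta)\ln(1/\delta)$. The event $\ell>k_0$ contributes at most $\delta^2$ to $\chi_h$ and to $\chi(\delta/(1-a))$.

Apply Hoeffding's maximal inequality to the first $k_0$ steps of each walk. Outside an event of probability $4\delta^2$, we have $|V-\mu\ell|\le2\sqrt{k_0\ln(1/\delta)}$ whenever $\ell\le k_0$. Equation (13) also gives $-\ln\lambda+\mu h=\delta/(1-a)+O(\delta^2)$. On the remaining event, therefore,

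$$
\lambda^\ell e^{-hV}=\exp\Big[-\frac{\delta\ell}{1-a}+O\big(\sqrt\delta\,\ln(1/\delta)\big)\Big],
$$

which proves the formula for $\chi_h$.

Finally, $|r\chi'(r)|=\mathbb E[r\ell e^{-r\ell}]\le\mathbb Ee^{-r\ell/2}\le\sqrt{\chi(r)}$, which gives the Lipschitz bound. ∎

*Discrimination error:* Let $\psi(x)=2\Phi(x/2\sigma)-1$. This is the total variation distance between two Gaussians of width $\sigma$ at distance $x$, and $\psi(b)=1-2\varepsilon$.

**Lemma 2.** *Let the inputs $h<h'$ have mean outputs that differ by $d$, and moments $v,M$ and $v',M'$.*

*(i) If they are discriminable, then $d\ge b$. If in addition $h=0$, then $d\ge b+cv'$, where $c>0$ is uniform for $b$ in compact subsets of $(0,1)$.*

*(ii) If $d$ is bounded away from zero, then*

$$
\mathrm{TV}(h,h')=\psi\Big(d\Big[1-\frac{v+v'}{4\sigma^2}\Big]\Big)+O(M+M').
$$

*Proof.* (i) Under the monotone coupling, the difference $Y$ of the two noiseless outputs lies in $[0,1]$ and has mean $d$. Convexity of total variation gives $\mathrm{TV}\le\mathbb E\psi(Y)$. Since $\psi''<0$ on $(0,1]$, there is a $c'>0$ with

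$$
\psi(x)\le\psi(b)+\psi'(b)(x-b)-c'(x-b)^2\qquad\text{on }[0,1].
$$

Discriminability thus forces $d-b\ge c\operatorname{Var}Y$. For $h=0$, we have $\operatorname{Var}Y=v'$.

(ii) Let $\varphi_a$ be the density of $\mathcal N(a,\sigma^2)$. By Taylor's formula, the output density equals $\varphi_a+\frac v2\varphi_a''$ up to an error $O(M)$ in $L^1$. Put $G_0=\varphi_{a+d}-\varphi_a$ and $G_1=\frac12(v'\varphi_{a+d}''-v\varphi_a'')$. Pointwise,

$$
0\le|G_0+G_1|-|G_0|-G_1\operatorname{sgn}G_0\le2|G_1|^{3/2}|G_0|^{-1/2}.
$$

The function $G_0$ has a single simple zero, at $a+d/2$. Away from this zero it is comparable to $\max(\varphi_a,\varphi_{a+d})$. The right side therefore integrates to $O((v+v')^{3/2})=O(M+M')$.

The remaining terms give

$$
\frac12\int(|G_0|+G_1\operatorname{sgn}G_0)=\psi(d)-\psi'(d)\,\frac{d\,(v+v')}{4\sigma^2}.
$$

This agrees with the stated expression up to $O((v+v')^2)$. ∎

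*Proof of Theorem 2:* (a) Write the mean outputs at $h^{\rm left}$ and $h^{\rm right}$ as $b+x_l$ and $a_\infty-b-x_r$. Lemma 2(i) gives $x_l,x_r\ge0$. Expanding Eq. (13), we find

$$
D=A\delta+\frac{x_l+x_r}{b(1-b)}+O(\delta^2+x_l^2+x_r^2).\tag{15}
$$

Suppose that $L$ is small. For any input whose mean is within $O(L)$ of $b$, Lemma 1 gives

$$
v=b(1-b)\,\chi\Big(\frac{\delta}{1-b}\Big)+O(L^{5/4}),\qquad M=O(L^{5/4}).
$$

No mean below $b$ is discriminable from $0$, and $\psi'(b)>0$. Applying Lemma 2(ii) to the pair $(0,h)$ therefore yields

$$
x_l=\frac z{2\sigma}\,b(1-b)\,\chi\Big(\frac\delta{1-b}\Big)+O(L^{5/4}).
$$

The same argument applies to the pair $(h,\infty)$, since the moments at input $\infty$ are $O(L^2)$. It gives the same expression for $x_r$, with $\chi(\delta/b)$ in place of $\chi(\delta/(1-b))$. Inserting both into Eq. (15) proves the first half of Eq. (4).

For the second half, we show that $D\to0$ forces $L\to0$ along any sequence of networks. We may assume $h^{\rm right}\ge h^{\rm left}$. The triple $(\delta,x_l,x_r)$ then ranges over a compact set, on which $D$ is continuous by Eq. (13), including at $\delta=0$. For $\delta>0$,

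$$
\frac{h^{\rm right}}{h^{\rm left}}\le\frac{e^{h^{\rm right}}-1}{e^{h^{\rm left}}-1}\le\Big(\frac{a_\infty-b}b\Big)^2,
$$

and the first inequality is strict unless the ratio is one. Thus $D>0$ for $\delta>0$. At $\delta=0$, it vanishes only if $x_l=x_r=0$.

Hence $D\to0$ forces $\delta\to0$ and $x_l\to0$. By Lemma 2(i), the variance at $h^{\rm left}$ tends to zero. Lemma 1 then gives $\chi(\delta/(1-b))\to0$. Since $\chi$ is decreasing and $b<1/2$, we conclude that $L\to0$.

(b) Suppose that $L_m$ is small, and consider $m$ inputs whose means are $a_k+O(L_m)$. Up to $O(L_m^{5/4})$, their variances are

$$
v_k=a_k(1-a_k)\,\chi\Big(\frac\delta{1-a_k}\Big),
$$

and we set $v_0=v_{m+1}=0$ for the two reference inputs. By Lemma 2(ii), neighbors with mean gap $d_k$ have total variation distance $\psi(\tilde d_k)+O(L_m^{5/4})$, where

$$
\tilde d_k=d_k-\frac{v_k+v_{k+1}}{4\sigma^2(m+1)},\qquad \sum_{k=0}^m\tilde d_k=1-L_m+O(L_m^{5/4}).
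$$

Pairs that are not neighbors are better separated. We can choose the means so that all $\tilde d_k$ are equal, which gives $D_m\le L_m+O(L_m^{5/4})$.

By Lemma 2(i), any set of inputs that performs at least as well has all gaps at least $1/(m+1)-O(L_m)$. Its means are therefore also $a_k+O(L_m)$. Its smallest $\tilde d_k$ is at most the average, which gives the reverse inequality.

Finally, suppose that $D_m\to0$; note that $D_m\ge0$ by Lemma 2(i). The same lemma forces $a_\infty\to1$, and hence $\delta\to0$ because $\mu<1$. It also forces the first input of a nearly optimal set to have mean tending to $a_1$ and variance tending to zero. By Lemma 1 and the monotonicity of $\chi$, we get $L_m\to0$. ∎

*Proof of Theorem 3:* We show below that in each row of Table I, $u\to0$ and

$$
\chi(xu)/u\to x^{-\beta}\qquad\text{for every }x>0.\tag{16}
$$

Since $\chi$ is monotone, this convergence is locally uniform. Thus

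$$
\frac{L(xu)}u\to Ax+\frac z{2\sigma}\big[(1-b)^\beta+b^\beta\big]x^{-\beta}.
$$

Monotonicity also makes $L/u$ arbitrarily large when $\delta/u$ is sufficiently small or sufficiently large. By Eq. (4), $\delta^\ast/u$ converges to the unique minimizer of the limit, which is the value in Eq. (5). The same argument applies to $L_m$.

To evaluate $\chi$, let the two walks start at times $-k$ and $-k'$. Then $\ell=|k-k'|+2n$, where $n$ is the number of simultaneous steps before they meet. Summing geometric series gives

$$
\theta(r):=\mathbb Ee^{-r|k-k'|}=\frac{\tanh(1/2T)}{\tanh(r/2+1/2T)}\sim\frac1{1+rT}\qquad(r\to0),
$$

uniformly in $T$.

For a fixed irreducible, aperiodic $P$, the mean of $n$ is bounded uniformly in the starting sites. Hence $\chi=\theta\,[1+O(r)]$, which gives the first row.

In general, let $S$ be the expected number of coincidences of the two walks, each weighted by $e^{-r}$ per step taken so far. Decomposing at the neuron $i$ where they first meet gives

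$$
S=\mathbb E\big[e^{-r\ell}G_i\big],\qquad G_i=\sum_{n\ge0}e^{-2rn}\sum_j(P^n)_{ij}^2\ \ge1.\tag{17}
$$

If $P$ has unit column sums, a readout walk occupies any given neuron with probability at most $1/N^{\rm out}$. For $r\le1$, therefore,

$$
\chi(r)\le S\le\frac{\theta(r)}{N^{\rm out}(1-e^{-2r})}\le\frac C{N^{\rm out}Tr^2}.
$$

If $N^{\rm out}T$ is large, both losses are $O((N^{\rm out}T)^{-1/3})$ at $\delta=(N^{\rm out}T)^{-1/3}$. By Eq. (4), they obey the same bound at the optimum. Each loss exceeds a fixed multiple of $\delta$, which proves the last claim of the theorem. For bounded $N^{\rm out}T$ that claim is trivial.

For well-mixed networks, let $\omega=\|P-U\|\le1/2$ and let $\pi$ be the uniform row vector. Every probability vector $w$ satisfies $wP-\pi=w(P-U)$. Iterating this identity gives

$$
\|wP^n-\pi\|_2\le2\omega N^{-1/2}+\omega^n\|w-\pi\|_2 .
$$

Two independent walks with laws $w$ and $w'$ coincide with probability $1/N+\langle w-\pi,w'-\pi\rangle$. For readout walks, this is $O(1/N)$ before the first simultaneous step and $[1+O(\omega^2)]/N$ afterward. As $r,\omega\to0$, it follows that $S\sim\theta/(2Nr)$. Likewise, $G_i\sim1+1/(2Nr)$, uniformly in $i$. Equation (17) then yields

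$$
\chi(r)\sim\frac1{(1+rT)(1+2Nr)},
$$

which gives Eq. (16) in the three well-mixed regimes.

On a lattice, both walks are uniformly distributed and $G_i=G$ does not depend on $i$. Equation (17) becomes the exact formula

$$
\chi(r)=\frac{\theta(r)}{N(1-e^{-2r})\,G}.
$$

The Gaussian upper bound for random walks [17] shows that return probabilities on the torus exceed those on $\mathbb Z^d$ by $O(1/N)$. So $G$ differs from its value on $\mathbb Z^d$ by $O(1/(Nr))$. By the local central limit theorem [17], that value is asymptotic, as $r\to0$, to a constant multiple of $r^{-1/2}$ for $d=1$, of $\ln(1/r)$ for $d=2$, and of $1$ for $d\ge3$. When $Nr,Tr\to\infty$, we have $\chi\sim1/(2NTr^2G)$, which gives the last three rows. ∎

## References

[1] M. A. Muñoz, Rev. Mod. Phys. **90**, 031001 (2018).

[2] O. Kinouchi and M. Copelli, Nat. Phys. **2**, 348 (2006).

[3] W. L. Shew, H. Yang, T. Petermann, R. Roy, and D. Plenz, J. Neurosci. **29**, 15595 (2009).

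[4] D. B. Larremore, W. L. Shew, and J. G. Restrepo, Phys. Rev. Lett. **106**, 058101 (2011).

[5] M. Skoge, Y. Meir, and N. S. Wingreen, Phys. Rev. Lett. **107**, 178101 (2011).

[6] M. Meijers, S. Ito, and P. R. ten Wolde, Phys. Rev. E **103**, L010102 (2021).

[7] L. L. Gollo, J. R. Soc. Interface **14**, 20170207 (2017).

[8] P. Wang, Y.-X. Zhang, H.-T. Ding, and L.-C. Kwek, arXiv:2610.15364 (2026).

[9] M. Cassandro, A. Galves, and E. Löcherbach, arXiv:1705.11150 (2017).

[10] S. Azizpour, V. Priesemann, J. Zierenberg, and A. Levina, arXiv:2602.09491 (2026); see also arXiv:2307.07794 (2023).

[11] L. Russo, Z. Wahrsch. Verw. Gebiete **56**, 229 (1981).

[12] M. Aizenman and G. Grimmett, J. Stat. Phys. **63**, 817 (1991).

[13] R. A. Holley and T. M. Liggett, Ann. Probab. **3**, 643 (1975).

[14] B. L. Granovsky and N. Madras, Stochastic Process. Appl. **55**, 23 (1995).

[15] J. Zierenberg, J. Wilting, V. Priesemann, and A. Levina, Phys. Rev. Research **2**, 013115 (2020).

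[16] J. T. Cox and D. Griffeath, Ann. Probab. **11**, 876 (1983).

[17] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction* (Cambridge University Press, 2010).

[18] J. A. Tropp, Found. Trends Mach. Learn. **8**, 1 (2015), Theorem 5.1.1.

## Supplementary Information

### Precision of the readout in the numerical example

Let $\sigma=0.01$ and $N^{\rm out}=2000$. Let uncoupled neurons fire with probability $0.027$, and place the threshold at $0.0135$. The false-alarm probability is $\Phi(-1.35)<0.0886$.

For every $T$ we have $v\le0.027/2000$. By Taylor's formula, the miss probability exceeds the false-alarm probability by at most $v\max|\Phi''|/(2\sigma^2)<0.0164$. The error is therefore below $0.097$, so $q\le0.027$ at $\varepsilon=0.1$. Finally, $\ln(1/0.027)>3.61>e/0.76$, so the explicit condition of Theorem 1 holds for $\nu\le0.24$.

### Random networks are well mixed

Let $|I|=\mu N$. Each neuron chooses $\mu K$ presynaptic neurons uniformly from $I$ and $(1-\mu)K$ from the remainder, all with weight $1/K$. The rows $w_i$ of $P$ are then independent, with mean $\pi$.

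The matrices $X_i=(w_i-\pi)^{\mathsf T}(w_i-\pi)$ satisfy $\|X_i\|\le1/K$ and $\|\mathbb EX_i\|\le2/(KN)$. For independent positive semidefinite $N\times N$ matrices of norm at most $R$, the matrix Chernoff bound [18] states that

$$
\mathbb E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbb EX_i\Big\|+R\ln N .
$$

Hence $\mathbb E\|P-U\|^2\le(4+\ln N)/K$, which tends to zero for $K\gg\ln N$.

For the graph of Ref. [10], condition on the in-degrees. They all exceed $K/2$ with probability tending to one, and the same estimate applies with other constants. The exclusion of self-connections changes $\mathbb EP$ by only $O(1/N)$ in norm.
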